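# PRIMAL-DUAL AFFINE SCALING CAN CONVERGE ARBITRARILY SLOWLY ON A FIXED LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

## Abstract

We study, in exact arithmetic, the primal-dual affine scaling method that moves a fixed fraction $\alpha$ of the way to the boundary. We give one linear program, with 421 variables and data in $\{0,\pm1\}$, on which the method obeys no rate of convergence. For every $\alpha\in(0,1)$ and every positive sequence tending to zero, there is an interior starting point from which the iterates converge to an optimal pair while the duality gap tends to zero more slowly than that sequence. Rates such as $k^{-a}$, for any $a>0$, and $1/\log k$ are attained up to constant factors. If columns are repeated, arbitrarily slow runs can start in any prescribed Euclidean neighborhood of the central path. The program then depends on $\alpha$ and on the neighborhood, but not on the sequence. The starting points are specially chosen, and we make no claim about their measure.

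**Key words:** Linear programming, primal-dual affine scaling, arbitrarily slow convergence, strict complementarity.

**Abbreviated title:** Arbitrarily slow affine scaling

## 1 Introduction

Let $A$ be an $m\times n$ matrix. Our subject is the linear program

$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{1}$$

together with its dual

$$\text{maximize } b^Ty\quad\text{subject to}\quad A^Ty+s=c,\ s\ge0. \tag{2}$$

All programs in this paper meet the following conditions.

**Assumption 1** *There are feasible solutions with $x>0$ and $s>0$.*

**Assumption 2** *Neither objective is constant on its feasible set.*

**Assumption 3** *The rows of $A$ are linearly independent.*

The primal-dual affine scaling method applies Newton's method, without centering, to the optimality conditions. Monteiro, Adler and Resende [8] proved it polynomial for short steps from a centered start. Mizuno and Nagasawa [7] and Tunçel [12] allowed longer steps controlled by a potential function.

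Saigal [10] studied the rule that goes a fixed fraction $\alpha$ of the way to the boundary. He proved that the iterates always converge, and that for $\alpha<(\sqrt5-1)/2$ the limit is optimal unless it has no strictly complementary pair of variables. His appendix connects optimality with a linear rate of the objective values. His results also give a linear rate when the limit is optimal and strictly complementary (Lemma 1 below). For the primal affine scaling method, Tseng and Luo [11] proved a linear rate with no nondegeneracy assumption. One may therefore hope to add some rate to Saigal's theorem whenever the limit is optimal.

We show that no rate can be added, for any $\alpha$, even with constants that depend on the program and on the starting point. On the single program (5) below, the gap can tend to zero more slowly than any given sequence. The limit of these runs is optimal, and exactly one pair of variables violates strict complementarity. Methods that keep the products $x_js_j$ comparable cannot have such a limit (Güler and Ye [5]).

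The earlier negative results that we know are of other kinds. Mascarenhas [6] found a non-optimal limit for the primal method. Muramatsu and Vanderbei [9] found non-optimal limits for primal-dual affine scaling in semidefinite programming. Bruin, Fokkink, Gu and Roos [4] studied chaotic behavior of a different, Dikin-type, primal-dual direction. The exponential lower bound of Allamigeon, Benchimol, Gaubert and Joswig [2] concerns path following on programs of growing size. Outside interior point methods, arbitrarily slow convergence is known for alternating projections in infinite dimensions [3]. Abernethy, Lazarsfeld and Wibisono [1] obtain arbitrarily slow polynomial rates for fictitious play, with a game that depends on the exponent.

Our construction keeps one pair $(x_0,s_0)$ extremely small and lets its two members block the step in turn. This forces a certain function of the other variables to be almost zero at every iterate, so each step length must nearly solve a scalar equation. We arrange for that equation to have two useful roots. Repeating the small root stalls the method for as long as we wish. The larger root ends the stall and, after rescaling, returns the method to where the stall began. A fixed point argument of the classical Lyapunov–Perron type turns this cycle into exact runs.

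Section 2 describes the method and the example, and Section 3 introduces rescaled coordinates. Sections 4 and 5 treat the short and the long steps. Section 6 proves the main theorem and its corollaries. Concluding remarks follow, and an appendix proves one algebraic lemma.

## 2 The Method and the Example

At an interior feasible point the direction is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s_j\Delta x_j+x_j\Delta s_j=-x_js_j\quad\text{for all } j. \tag{3}$$

The next iterate is $(x,y,s)+t(\Delta x,\Delta y,\Delta s)$, where

$$t=\frac{\alpha}{\phi},\qquad \phi=\max_j\max\Big\{-\frac{\Delta x_j}{x_j},-\frac{\Delta s_j}{s_j}\Big\}. \tag{4}$$

The gap $\Gamma_k=(x^k)^Ts^k$ satisfies $\Gamma_{k+1}=(1-t_k)\Gamma_k$. The following fact is implicit in [10].

**Lemma 1** *If the iterates converge to a strictly complementary optimal pair, then $\Gamma_{k+1}/\Gamma_k\to1-\alpha$.*

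**Proof:** By [10, Theorem 13], see also [13], $\|\Delta x^k\|$ and $\|\Delta s^k\|$ are $O(\Gamma_k)$. For each $j$, one of $x_j^k,s_j^k$ has a positive limit, so one of $\Delta x_j^k/x_j^k$ and $\Delta s_j^k/s_j^k$ tends to $0$. By (3) the other tends to $-1$. Hence $\phi_k\to1$. ■

We now give the example. Let $m=210$, and put $a_i=1$ for $i\le105$ and $a_i=-1$ for $i>105$. Consider

$$\begin{array}{ll}\text{minimize}& z_1+\dots+z_m\\ \text{subject to}& x_i+z_i+a_ix_0=1\quad(i=1,\dots,m),\\ & x_0,\dots,x_m,\ z_1,\dots,z_m\ge0.\end{array} \tag{5}$$

The dual slacks of $x_i$, $z_i$ and $x_0$ are $s_i=-y_i$, $w_i=1+s_i$ and $s_0=\sum a_is_i$. Sums without limits run over $i=1,\dots,m$. A feasible primal-dual pair is determined by $x_0$ and the pairs $(s_i,z_i)$. Its primal and dual objective errors are $\sum z_i$ and $\sum s_i$. The optimal pairs are given by $y=0$, $z=0$ and $0\le x_0\le1$.

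For two scalar variables $(s,z)$ define

$$r=1+s-z,\qquad g=sz/r,\qquad q=g(1-g),\qquad \omega=1-2g.$$

We always write $\tau=1-t$. Let $F_t(s,z)=(\tau s-tg,\ \tau z+tg)$. Direct substitution gives

$$r\circ F_t=\tau r+t\omega,\qquad g\circ F_t=g-\frac{(1-\tau^2)\,q}{\tau r+t\omega}. \tag{6}$$

A subscript $i$ denotes evaluation at $(s_i,z_i)$. Put

$$\tilde r_i=r_i-a_iw_ix_0,\qquad M=\sum s_iw_i/\tilde r_i,\qquad \tilde M=\sum g_iw_i/\tilde r_i.$$

For $\kappa=-\alpha$ or $\kappa=\alpha-t$, consider the update

$$x_0'=(1+\kappa)x_0,\qquad s_i'=\tau s_i-\frac{s_i(tz_i-a_iw_i\kappa x_0)}{\tilde r_i},\qquad z_i'=\tau z_i-\frac{z_i(s_i'-s_i)}{w_i}. \tag{7}$$

When $x_0=0$ it reduces to $(s_i',z_i')=F_t(s_i,z_i)$.

**Lemma 2** *Take an interior feasible pair of (5) at which $x_0$ and all $s_i,z_i$ are sufficiently small, depending only on $\alpha$. Let $0<t\le\alpha/2$ and $\kappa\in\{-\alpha,\alpha-t\}$, and suppose that*

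$$\sum a_ig_i=\frac{\kappa}{t}(Mx_0+s_0)-\tilde Mx_0. \tag{8}$$

*Then the method takes the step length $t$, its next iterate is (7), and $s_0'=(\tau-\kappa)s_0$.*

**Proof:** Set $\Delta x_0=\kappa x_0/t$, and note that $\tilde r_i=x_iw_i+z_is_i$. The equations of (3) for row $i$ and for the pairs $(x_i,s_i)$ and $(z_i,w_i)$ have the solution

$$\Delta s_i=-s_i-\frac{s_i(z_i-a_iw_i\Delta x_0)}{\tilde r_i},\qquad \Delta z_i=-z_i-\frac{z_i\Delta s_i}{w_i}.$$

A step of length $t$ gives (7), and

$$s_0'=\sum a_is_i'=\tau s_0-t\Big(\sum a_ig_i+\tilde Mx_0\Big)+\kappa Mx_0.$$

By (8) this equals $(\tau-\kappa)s_0$. That is the remaining equation of (3), for the pair $(x_0,s_0)$, so we have found the Newton direction.

The ratios $x_0'/x_0$ and $s_0'/s_0$ are $1-\alpha$ and $1+\alpha-t$ in some order. Uniformly in $t$, the ratios $s_i'/s_i$ and $z_i'/z_i$ are close to $\tau\ge1-\alpha/2$, and the ratios $x_i'/x_i$ and $w_i'/w_i$ are close to $1$. The largest relative decrease is thus exactly $\alpha$, as (4) requires. ■

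## 3 The Rescaled Coordinates

Let $N=14$. Let $\mathcal P$ be the space of real polynomials in $(s,z)$ of degree at most $N$ with no constant term. A functional $\Lambda\in\mathcal P^*$ acts on any analytic function vanishing at the origin, through its Taylor polynomial of degree $N$. Define

$$(T_t\Lambda)(f)=\tau^{-N}\Lambda(f\circ F_t).$$

If $f$ is homogeneous of degree $j$, then $f\circ F_t$ is $\tau^jf$ plus terms of higher degree. So $T_t$ is triangular and leaves the values on forms of degree $N$ unchanged. For $0<\tau\ne1$, the map $T_t-I$ is invertible on the functionals that vanish on those forms. Hence any linear functional on the forms of degree $N$ extends uniquely to a fixed point of $T_t$.

We need six functions:

$$f_1=g,\quad f_2=\frac qr,\quad f_3=\frac{q\omega}{r^2},\quad f_4=\frac{4q(\omega^2-q)}{r^3},\quad f_5=\frac{q\omega^2}{r^3},\quad f_6=\frac{q(r-\omega)}{(\tau r+t\omega)^2}.$$

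**Lemma 3** *For all but finitely many $t\in(0,1)$, the map $\Lambda\mapsto(\Lambda(f_1),\dots,\Lambda(f_6))$ takes the fixed points of $T_t$ onto $\mathbb R^6$.*

**Proof:** See the appendix. ■

For $\zeta=(\zeta_1,\dots,\zeta_m)\in(\mathbb R^2)^m$, define $P(\zeta)\in\mathcal P^*$ by $P(\zeta)(f)=\sum a_if(\zeta_i)$.

**Lemma 4** *Every element of $\mathcal P^*$ equals $P(\zeta)$ for some $\zeta>0$ at which the derivative of $P$ is onto.*

**Proof:** There are 105 points $(j,l)$ with positive integer entries and $j+l\le15$. A polynomial of degree at most 13 that vanishes on this triangular grid is zero. Let $\zeta_i=\zeta_{i+105}$ run through the grid, so that $P(\zeta)=0$. If $f\in\mathcal P$ annihilates the range of the derivative, then $\nabla f$ vanishes on the grid, and so $f=0$. The derivative is therefore onto, which proves the claim for all functionals near $0$. Replacing $\zeta$ by $h\zeta$ multiplies the value on a monomial of degree $j\ge1$ by $h^j$. Taking $h$ large gives the general case. ■

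We now fix $\alpha\in(0,1)$ and choose constants. Take $\bar t\in(0,\alpha/2]$ and $\lambda_0\in(0,1)$ such that

$$\rho_0:=\sqrt{1-\alpha^2}\,(1-\bar t)^{-N}<\lambda_0^4. \tag{9}$$

Take $t^*\in(0,\bar t)$ for which Lemma 3 holds.

The following scalar map will appear in Section 4:

$$\beta\mapsto\frac{\beta-3\theta+(1+\eta)\theta^2}{(1-\eta\theta)^2},\qquad\text{where }\ \beta-\theta+\theta^2=0\ \text{ and $\theta$ is near } 3. \tag{10}$$

For $\eta=0$ it is $\beta\mapsto-2\theta$, which fixes $\beta=-6$ and has derivative $2/5$ there. By the implicit function theorem we can fix a small $\eta>0$ such that (10) has a fixed point $\beta^*$ with derivative of modulus less than $1/2$, and such that the corresponding root $\theta^*$ satisfies

$$2<\theta^*<4,\qquad \lambda_0<1-\eta\theta^*<1.$$

By Lemma 3 there is a functional $\Lambda^*$ with

$$T_{t^*}\Lambda^*=\Lambda^*,\qquad (\Lambda^*(f_1),\dots,\Lambda^*(f_6))=(0,0,0,\eta,1,1). \tag{11}$$

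Since $s\circ F_t=\tau s-tg$, it follows that $\Lambda^*(s)=0$.

**States.** For real $\mu$, define $\Lambda_\mu$ on monomials by $\Lambda_\mu(f)=\mu^{N-\deg f}\Lambda(f)$. Let $\zeta^*>0$ be given by Lemma 4 for the functional $\Lambda^*_0$. Choose a linear map $v(\zeta)$ such that $(P,v)$ is a local analytic diffeomorphism at $\zeta^*$.

A *state* is a triple $X=(\mu,\Lambda,v)$ near $X^*=(0,\Lambda^*,v^*)$, where $v^*=v(\zeta^*)$. It *represents* the pairs

$$(s_i,z_i)=\mu\zeta_i,\qquad\text{where }\zeta=(P,v)^{-1}(\Lambda_\mu,v).$$

For an analytic $f$ vanishing at the origin, put

$$\hat f(X)=\mu^{-N}\sum a_if(\mu\zeta_i).$$

If $f\in\mathcal P$, then $\hat f=\Lambda(f)$. In general the Taylor remainder of $f$ contributes an analytic multiple of $\mu$. Hence $\hat f$ is analytic across $\mu=0$, where it equals $\Lambda(f)$. It is also jointly analytic in any parameters on which $f$ depends analytically.

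**Steps.** In this section and the next, $O(\cdot)$ denotes a combination of the listed quantities with analytic coefficients. Given $X$, $t$ and a small number $\xi$, apply (7) with $x_0=\mu^N\xi$. Define $X'=(\mu',\Lambda',v(\zeta'))$ by

$$\mu'=\tau\mu,\qquad \zeta_i'=(s_i',z_i')/\mu',\qquad \Lambda'(f)=(\mu')^{-N}\sum a_if(s_i',z_i')\quad(f\in\mathcal P).$$

By (7), $\zeta'=\zeta+O(\mu)$ and $(s_i',z_i')=F_t(s_i,z_i)+O(\mu^N\xi)$. For either rule for $\kappa$, the state $X'$ is therefore analytic in $(X,t,\xi)$ across $\mu=0$. Moreover,

$$X'=(0,T_t\Lambda,v)\qquad\text{when }\mu=\xi=0. \tag{12}$$

We use this map near $(X^*,0,0)$ and near $(X^*,t^*,0)$, both of which it sends to $X^*$. There $X'$ represents the pairs $(s_i',z_i')$, and

$$\tau^N\hat f(X')=\widehat{f\circ F_t}\,(X)+O(\xi). \tag{13}$$

If $t=\xi=0$, then $X'=X$.

Throughout, $(X,\xi)$ is restricted to a neighborhood of $(X^*,0)$ in which $\zeta$ lies in a fixed closed ball of positive vectors, the smallness condition of Lemma 2 holds, and $|M|,|\tilde M|\le1$.

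**Coordinates.** Put

$$S=\hat s,\quad G=\hat f_1,\quad B=\hat f_2,\quad C=\hat f_3,\quad D=\hat f_4,\quad E=\hat f_5.$$

Thus $s_0=\mu^NS$ and $\sum a_ig_i=\mu^NG$. The Taylor polynomials of $f_1,f_2,f_3$ are independent by Lemma 3. They have no linear term, so they remain independent when $s$ is added. Let

$$V=\{\Lambda:\Lambda(s)=\Lambda(f_1)=\Lambda(f_2)=\Lambda(f_3)=0\}.$$

Let $\Pi$ be a linear projection of $\mathcal P^*$ onto $V$, and put $Y=(\mu,v,\Pi\Lambda)$. Then $(S,G,B,C,Y)$ is an analytic coordinate system near $X^*$. In these coordinates $X^*=(0,0,0,0,Y^*)$, and at $X^*$ we have $D=\eta$ and $E=1$.

## 4 The Short Steps

Let $\sigma=t/\tau$ and $h=(\sigma+t)q/(r+\sigma\omega)$. By (6), composition with $F_t$ sends

$$r\mapsto\tau(r+\sigma\omega),\qquad g\mapsto g-h,\qquad q\mapsto q-\omega h-h^2,\qquad \omega\mapsto\omega+2h.$$

Since $\sigma+t=2\sigma-\sigma^2+O(t^3)$, we obtain

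$$\begin{aligned}f_1\circ F_t&=f_1-(\sigma+t)(f_2-\sigma f_3+\sigma^2f_5)+O(t^4),\\ \tau\,f_2\circ F_t&=f_2-(3\sigma-\sigma^2)f_3+\sigma^2(f_4+f_5)+O(t^3),\\ \tau^2f_3\circ F_t&=f_3-\sigma f_4+O(t^2).\end{aligned} \tag{14}$$

We want to choose $t$ so that $G'$ takes a prescribed small value $\gamma$. Substitute

$$B=C^2\beta,\qquad t=C\theta,\qquad (S,G,\xi,\gamma)=C^3\nu,\quad \nu\in\mathbb R^4.$$

As functions of $(C,\beta,Y,\theta,\nu)$, the new coordinates satisfy, by (13) and (14),

$$\begin{aligned}G'-\gamma&=C^3\,[-2\theta(\beta-\theta+E\theta^2)+O(C,\nu)],\\ B'&=C^2\,[\beta-3\theta+(D+E)\theta^2+O(C)],\\ C'&=C\,[1-D\theta+O(C)],\\ Y'&=Y+O(C).\end{aligned} \tag{15}$$

Write $Z=(C,\beta,Y)$ and $Z^*=(0,\beta^*,Y^*)$. At $(Z,\nu)=(Z^*,0)$ the first bracket has the simple root $\theta^*$. This root continues analytically to a function $\theta(Z,\nu)$. We call the step of length $t=C\theta(Z,\nu)$ the *short step*.

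By (15), the map

$$\Psi(Z,\nu)=\big(C',\,B'/(C')^2,\,Y'\big)$$

is analytic near $(Z^*,0)$, including where $C=0$. When $C=0$, $Y=Y^*$ and $\nu=0$, its second component is the map (10). Hence $\Psi(Z^*,0)=Z^*$. When $\nu=0$, the step does not depend on the rule for $\kappa$, and it gives $S'=G'=0$.

The next lemma controls any number of short steps. From now on $K$ denotes a constant that may change from line to line.

**Lemma 5** *There are constants $\lambda_1<1$, $K$ and $\bar\nu>0$, and analytic functions $Y_\infty$ and $h_\infty$ on a neighborhood $U$ of $Z^*$, with $Y_\infty(0,\beta,Y)=Y$, such that the following holds. Let $Z_0\in U$ and $e=\sum_{i<l}|\nu_i|\le\bar\nu$. Then the steps $Z_{i+1}=\Psi(Z_i,\nu_i)$, $0\le i<l$, are defined, with either rule for $\kappa$ at each step. Each has $2\le\theta_i\le4$ and multiplies $C$ by a factor in $[\lambda_0,\lambda_1]$. Also $|\beta_l|\le K$, and*

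$$|Y_l-Y_\infty(Z_0)|+\Big|\sum_{i<l}\log(1-t_i)-h_\infty(Z_0)\Big|\le K(\lambda_1^l+e).$$

**Proof:** The sum of logarithms changes by $O(C)$ in each step. We may therefore treat it as one more component of $Y$, with initial value zero.

Extend $\Psi_0=\Psi(\cdot,0)$ to complex arguments. By (15) and the choice of $\eta$, there is a $\lambda_1\in(1-\eta\theta^*,1)$ such that, near $Z^*$,

$$|C'|\le\lambda_1|C|,\qquad |Y'-Y|\le K|C|,\qquad |\beta'-\beta^*|\le\tfrac12|\beta-\beta^*|+K(|C|+|Y-Y^*|).$$

Summing geometric series shows that all iterates $\Psi_0^l$ are defined on one complex ball about $Z^*$, and that $|\Psi_0^l(Z)-Z^*|\le K|Z-Z^*|$ there. Their $Y$-components converge uniformly, with error at most $K\lambda_1^l$. The limit is therefore analytic, and it equals $Y$ when $C=0$.

By Cauchy's estimates, the maps $\Psi_0^l$ have a common Lipschitz constant on the ball of half the radius. As long as the points $Z_{i+1}$ and $\Psi_0(Z_i)$ lie in that ball,

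$$|Z_l-\Psi_0^l(Z_0)|\le\sum_{i<l}\big|\Psi_0^{l-i-1}(Z_{i+1})-\Psi_0^{l-i-1}(\Psi_0(Z_i))\big|\le Ke.$$

If $U$ and $\bar\nu$ are small, induction on $l$ shows that these points stay as close to $Z^*$ as we wish. The bounds on $\theta_i$ and on the factors then follow by continuity. ■

## 5 The Long Step and the Cycle

At $X=X^*$ and $\xi=0$, equations (6) and (13) give

$$\tau^NG'=-(1-\tau^2)\,\Lambda^*\Big(\frac{q}{\tau r+t\omega}\Big).$$

This vanishes at $t=t^*$ by (11) and (12). The derivative of $q/(\tau r+t\omega)$ with respect to $t$ is $f_6$, and $\Lambda^*(f_6)=1$, so the root is simple. For $(X,\xi,\gamma)$ near $(X^*,0,0)$, the equation $G'=\gamma$ thus has a unique solution $t$ near $t^*$, which depends analytically on $(X,\xi,\gamma)$. We call this the *long step*. We restrict its domain so that $t^*/2\le t\le\bar t$.

We now show that, at $\mu=0$, one long step can undo an infinite sequence of short steps.

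**Lemma 6** *For all small $\varepsilon>0$ there is a point $Z_\varepsilon=(\varepsilon,\beta^*,Y_\varepsilon)$ with $\mu=0$ such that the long step with $\xi=\gamma=0$ takes the state $(0,0,0,0,Y_\infty(Z_\varepsilon))$ to the state $(0,0,\varepsilon^2\beta^*,\varepsilon,Y_\varepsilon)$. Moreover, $Z_\varepsilon\to Z^*$ as $\varepsilon\to0$.*

**Proof:** Write $T=T_{t^*}$. For $\Lambda\in V$ near $\Lambda^*$, put $Y=(0,v^*,\Lambda)$. Let $\Lambda^{\rm in}$ and $\Lambda^{\rm out}$ be the functionals of the states

$$(0,0,\varepsilon^2\beta^*,\varepsilon,Y)\qquad\text{and}\qquad(0,0,0,0,Y_\infty(\varepsilon,\beta^*,Y)).$$

The second state is the limit of short steps from the first with $\nu=0$. By (12), both states have $\mu=0$ and $v=v^*$, and their functionals agree on forms of degree $N$. Both functionals vanish on $s$ and on $g$. So the analytic map

$$\Phi(\varepsilon,\Lambda)=T\Lambda^{\rm out}-\Lambda^{\rm in}$$

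takes values in the space $V'$ of functionals that vanish on $s$ and on all forms of degree $N$. We have $\Phi(0,\Lambda)=(T-I)\Lambda$, which is zero at $\Lambda^*$.

We claim that $T-I$ maps $V$ onto $V'$. Given $\Theta\in V'$, triangularity gives a $\Lambda\in\mathcal P^*$ with $(T-I)\Lambda=\Theta$. By Lemma 3 we may subtract a fixed point of $T$ so that $\Lambda(f_1)=\Lambda(f_2)=\Lambda(f_3)=0$. Then

$$0=\Theta(s)=\big((1-t^*)^{1-N}-1\big)\Lambda(s),$$

so $\Lambda\in V$. This proves the claim.

The implicit function theorem now gives solutions of $\Phi(\varepsilon,\Lambda)=0$ that tend to $\Lambda^*$ as $\varepsilon\to0$. For such a solution, (12) shows that the step of length $t^*$ takes the second state to the first. It gives $G'=0$, so it is the long step. ■

Fix such an $\varepsilon$, with $Z_\varepsilon\in U$ and $8\varepsilon\le t^*$. For $Z$ near $Z_\varepsilon$, apply the long step with $\xi=\gamma=0$ to the state $(0,0,0,0,Y_\infty(Z))$. Let $t(Z)$ be its length, and define

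$$R(Z)=\big(C',B'/(C')^2,Y'\big),\qquad \chi(Z)=(1-t(Z))\exp h_\infty(Z).$$

Both maps are analytic, and

$$R(Z_\varepsilon)=Z_\varepsilon,\qquad \mu(R(Z))=\chi(Z)\,\mu(Z). \tag{16}$$

All step lengths in the cycle are positive, so $\chi:=\chi(Z_\varepsilon)$ lies in $(0,1)$.

## 6 On Arbitrarily Slow Convergence

Our main theorem says that the time spent in each cycle can be prescribed.

**Theorem 7** *For each $\alpha\in(0,1)$ there are constants $\chi\in(0,1)$, $L$ and $K$, and a compact set $\Omega$ of interior feasible pairs of (5), with the following property. Let $0=k_0<k_1<\cdots$ be any integers with $k_{j+1}-k_j\ge L+j$. Then there is a starting point in $\Omega$ for which:*

1. *$K^{-1}\chi^j\le\Gamma_k\le K\chi^j$ whenever $k_j\le k\le k_{j+1}$;*
2. *the primal and dual objective errors are each at least $\Gamma_k/K$;*
3. *the iterates converge to the optimal pair with $x_0=0$, $z=0$ and $y=0$, at which only the pair $(x_0,s_0)$ violates strict complementarity.*

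**Proof:** Let $J$ be the derivative of $R$ at $Z_\varepsilon$. Let $H_s$ and $H_u$ be its real invariant subspaces for the eigenvalues of modulus less than $1$ and at least $1$, respectively. Write $W=W^s+W^u$ for the corresponding decomposition, and $J_s,J_u$ for the restrictions of $J$.

Choose $\rho<1$ larger than $\lambda_1$, than $\rho_0/\lambda_0^4$, and than the spectral radius of $J_s$. The spectral radius of $J_u^{-1}$ is at most $1$. So there are a norm with $|W|=\max\{|W^s|,|W^u|\}$ and a number $c_0>0$ such that

$$\|J_s\|+c_0\le\rho,\qquad \|J_u^{-1}\|(\rho+c_0)\le1. \tag{17}$$

The coordinate $\mu$ is linear in $Z$ and vanishes at $Z_\varepsilon$. By (16), $\mu\circ J=\chi\mu$. As $J_u-\chi I$ is invertible, $\mu$ vanishes on $H_u$. Hence there is a unit vector $W^+\in H_s$ with $\mu(W^+)>0$.

We will choose $\delta>0$ small, then $L$ large and $\delta_1>0$ small, and finally $\delta_2>0$ small. In (18)–(20) the constants $K$ do not depend on these choices. No constant in the proof depends on the sequence $(k_j)$.

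Let $\mathcal K$ be the set of pairs of sequences $(W_j)_{j\ge0}$ and $(S_k,G_k,\xi_k)_{k\ge0}$ with

$$|W_j|\le\delta\rho^j,\qquad |S_k|,|G_k|,|\xi_k|\le\delta_1(\rho_0/\lambda_0)^k.$$

It is convex, and compact in the product topology.

*Trial steps.* Take an element of $\mathcal K$. For each $j$, start at time $k_j$ with $Z=Z_\varepsilon+W_j$. At each time $k$ with $k_j\le k<k_{j+1}$, do the following.

- From the current $Z=(C,\beta,Y)$, form the state $X_k=(S_k,G_k,C^2\beta,C,Y)$.
- Take a step with $\xi=\xi_k$ and $\gamma=G_{k+1}$. Use the long step if $k=k_{j+1}-1$, and the short step otherwise. Call its length $t_k$. Use $\kappa_k=-\alpha$ for even $k$, and $\kappa_k=\alpha-t_k$ for odd $k$.
- Replace $Z$ by $(C',B'/(C')^2,Y')$.

We check that these steps are defined. For small $\delta$, the initial value of $C$ lies in $[\varepsilon/2,2\varepsilon]$. As long as Lemma 5 applies, $C\ge\frac\varepsilon2\lambda_0^k$ at time $k$. Therefore

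$$|\nu_k|\le K\delta_1(\rho_0/\lambda_0^4)^k\le K\delta_1\rho^k.$$

The sum of these bounds over $k\ge k_j$ is at most $K\delta_1\rho^j$. For small $\delta_1$, induction shows that Lemma 5 applies to all the short steps.

There are at least $L+j-1$ short steps. So the state before the long step is within $K(\lambda_1^L+\delta_1)\rho^j$ of $(0,0,0,0,Y_\infty(Z_\varepsilon+W_j))$. The long step is then defined, and the final $Z$ is within $K(\lambda_1^L+\delta_1)\rho^j$ of $R(Z_\varepsilon+W_j)$. Write this final $Z$ as $Z_\varepsilon+JW_j+e_j$. By Taylor's theorem and the choice of $\delta$, $L$ and $\delta_1$,

$$|e_j|\le K(\delta^2+\lambda_1^L+\delta_1)\rho^j\le c_0\delta\rho^j. \tag{18}$$

Lemma 5 and the analyticity of the long step also give

$$\varepsilon\lambda_0^k\le t_k\le\bar t,\qquad \Big|\sum_{k_j\le k<k_{j+1}}\log(1-t_k)-\log\chi\Big|\le K\rho^j. \tag{19}$$

*A map of $\mathcal K$ into itself.* Define new sequences, marked by bars, by

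$$\bar W_0^s=\delta W^+,\qquad \bar W_{j+1}^s=J_sW_j^s+e_j^s,\qquad \bar W_j^u=J_u^{-1}(W_{j+1}^u-e_j^u),$$

$$\bar\xi_0=\bar S_0=\delta_2,\qquad \bar\xi_{k+1}=\frac{1+\kappa_k}{\tau_k^N}\,\bar\xi_k,\qquad \bar S_{k+1}=\frac{\tau_k-\kappa_k}{\tau_k^N}\,\bar S_k,$$

$$\bar G_k=\frac{\kappa_k}{t_k}(M_k\bar\xi_k+\bar S_k)-\tilde M_k\bar\xi_k.$$

Here $M_k$ and $\tilde M_k$ are evaluated at the pairs represented by $X_k$, with $x_0=\mu_k^N\xi_k$.

By (17) and (18), $|\bar W_j|\le\delta\rho^j$. Each of the factors $1+\kappa_k$ and $\tau_k-\kappa_k$ alternates between $1-\alpha$ and $1+\alpha-t_k$. Two consecutive factors thus have product at most $1-\alpha^2$. By (9) and (19),

$$0<\bar\xi_k,\bar S_k\le K\delta_2\rho_0^k,\qquad |\bar G_k|\le K\delta_2(\rho_0/\lambda_0)^k. \tag{20}$$

For small $\delta_2$ the new sequences lie in $\mathcal K$. Each new entry depends continuously on finitely many old entries. By the Schauder–Tychonoff theorem, a continuous map of a nonempty compact convex subset of a locally convex space into itself has a fixed point. Take such a point.

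*The fixed point is a run of the method.* At the fixed point $W_{j+1}=JW_j+e_j$, so the value of $Z$ that ends one cycle begins the next. In particular $\mu_{k+1}=\tau_k\mu_k$ for all $k$, with $\mu_0=\delta\mu(W^+)>0$.

Consider the feasible pair given by $X_k$ and $x_0=\mu_k^N\xi_k$. It is interior, because $\mu_k$, $\zeta$, $\xi_k$ and $S_k$ are positive. The equation for $G_k$, multiplied by $\mu_k^N$, is (8). By Lemma 2, the trial step at time $k$ is the step of the method, and

$$x_0'=\mu_{k+1}^N\xi_{k+1},\qquad s_0'=(\tau_k-\kappa_k)s_0=\mu_{k+1}^NS_{k+1}.$$

So $X_k'$ and $X_{k+1}$ have the same coordinate $S$. Their other coordinates agree by construction. The pairs therefore form a run of the method.

*The rate.* The objective errors are $\sum z_i$ and $\sum s_i$, where $(s_i,z_i)=\mu_k\zeta_i$ and $\zeta$ stays in a closed ball of positive vectors. Both errors, and $\Gamma_k$, are thus within constant factors of $\mu_k$. By (19), $\mu_{k_j}$ is within a constant factor of $\chi^j$. Since $\mu_k$ is decreasing, Parts 1 and 2 follow. Part 3 follows from $\mu_k\to0$.

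Finally, let $\Omega$ be the set of feasible pairs with $x_0=s_0=\mu_0^N\delta_2$ and $(s_i,z_i)=\mu_0\zeta_i$, where $\zeta$ lies in that closed ball. This set is compact, consists of interior pairs, and contains all the starting points constructed. ■

We now draw three consequences. In each of them $\alpha\in(0,1)$ is arbitrary and fixed.

**Corollary 8** *Let $\psi_k>0$ and $\psi_k\to0$.*

1. *There is a starting point in $\Omega$ from which the method converges to an optimal pair of (5) and $\Gamma_k/\psi_k\to\infty$.*
2. *If $\psi_k$ is nonincreasing and $\inf_{k\ge1}\psi_{2k}/\psi_k>0$, there is a starting point in $\Omega$ with $\Gamma_k=\Theta(\psi_k)$.*

**Proof:** For Part 1, choose $k_j$, for $j\ge1$, so large that $\psi_k\le\chi^{2j}$ for all $k\ge k_j$.

For Part 2, normalize $\psi_1=1$, and let $\psi_{2k}\ge c_1\psi_k$ with $0<c_1<1$. For $j\ge1$, let $n_j$ be the least $k$ with $\psi_k\le\chi^j$. Then $n_j\ge2$ and $\psi_{n_j}\ge\psi_{2(n_j-1)}>c_1\chi^j$. Since $\psi_k\ge c_1^{1+\log_2k}$, the numbers $n_j$ grow at least exponentially. The choice $k_j=n_j+\lceil L\rceil j+j^2$ is admissible in Theorem 7 and has $k_j/n_j$ bounded. Hence $\psi_{k_j}=\Theta(\chi^j)$, and monotonicity finishes the proof. ■

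Part 2 covers $k^{-a}$ for every $a>0$, as well as $1/\log k$ and $1/\log\log k$ for large $k$.

Call an interior pair *$\delta$-centered* if $\sum_{j=1}^n\big(nx_js_j/x^Ts-1\big)^2<\delta^2$.

**Corollary 9** *For every $\delta>0$ there is a program, obtained from (5) by repeating columns, with the following property. For every positive sequence $\psi_k\to0$, there is a $\delta$-centered starting point from which the method converges to an optimal pair and $\Gamma_k/\psi_k\to\infty$.*

**Proof:** Replace column $j$ by $n_j$ copies with the same cost, and divide the primal variable equally among them. The solution of (3) divides in the same way, so the step lengths and the gaps do not change.

Take a point of $\Omega$, with complementary products $p_j>0$, and let $n_j=\lceil p_j/h\rceil$. As $h\to0$ there are $O(1/h)$ new products, each equal to $h(1+O(h))$. For small $h$ the new point is therefore $\delta$-centered. The same multiplicities work on a neighborhood of the given point. By compactness there are finitely many programs such that every point of $\Omega$ becomes $\delta$-centered in one of them.

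Suppose that each of these programs failed the claim for some sequence. Applying Corollary 8 to the termwise maximum of those sequences would give a contradiction. ■

The non-optimal limits that Saigal asked about in [10] appear as a limiting case.

**Corollary 10** *There are starting points in $\Omega$ for which $\lim\Gamma_k$ is positive and arbitrarily small.*

**Proof:** In Theorem 7 fix $k_0,\dots,k_j$ and let $k_{j+1}\to\infty$. The starting points have a limit point in $\Omega$. The iteration is continuous on interior pairs, so the run from that point has $K^{-1}\chi^j\le\Gamma_k\le K\chi^j$ for all $k\ge k_j$. ■

## 7 Concluding Remarks

Lemma 1 and Theorem 7 show how sharply the rate depends on strict complementarity. If every pair of variables is strictly complementary at an optimal limit, the gap decreases with asymptotic ratio $1-\alpha$. A single exceptional pair permits arbitrarily slow convergence. A program with unique primal and dual solutions falls under Lemma 1 whenever the limit is optimal, so the non-uniqueness of the optimum in (5) is necessary.

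All steps in our runs have $t_k\le\alpha/2$. The results therefore also hold if the step length is capped at $1$ or at $\alpha$.

We have not tried to minimize the size of (5). The starting points are real vectors obtained from a fixed point theorem. We do not know whether sublinear convergence to an optimum can occur from a set of starting points of positive measure.

## 8 The Appendix

**Proof of Lemma 3:** We treat $\tau$ as a variable and compute a rank as $\tau\to\infty$. Put

$$u=z-s,\qquad \pi=-2sz/\tau.$$

These are algebraically independent, of degrees 1 and 2. We have $r=1-u$ and $g=-\tau\pi/(2(1-u))$, so each $f_j$ is a power series in $(u,\pi)$. Also

$$u\circ F_t=\tau u+2tg,\qquad \pi\circ F_t=\tau^2\pi+2tgu+2t^2g^2/\tau. \tag{21}$$

Let $\mathcal Q\subset\mathcal P$ be the span of the monomials in $(u,\pi)$ of degrees $1$ to $N$. By (21), $T_t$ acts on $\mathcal Q^*$.

For $k=1,\dots,7$, let $\operatorname{coef}_k$ denote the coefficient of $\pi^ku^{N-2k}$. Let $\Lambda_k\in\mathcal Q^*$ be the fixed point of $T_t$ that agrees with $\operatorname{coef}_k$ in degree $N$. It is the restriction of a fixed point in $\mathcal P^*$: extend its values to all forms of degree $N$ and use uniqueness. By triangularity, the entries of the $7\times6$ matrix $(\Lambda_k(f_j))$ are rational in $\tau$. It suffices to show that this matrix has rank 6 for large $\tau$, since some $6\times6$ minor is then a nonzero rational function.

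For a series $f$, put $f^\tau(u,\pi)=f(u/\tau,\pi/\tau^2)$, and let $[f]_j$ be its part of degree $j$. Then

$$\tau^{-N}\Lambda_k(f)=\operatorname{coef}_k(f^\tau)+\sum_{j<N}\tau^{j-N}\Lambda_k([f^\tau]_j). \tag{22}$$

Limits of series below are taken coefficient by coefficient in $(u,\pi)$. Since $g^\tau=-\pi/(2\tau(1-u/\tau))$ and $t=1-\tau$, (21) gives

$$(u\circ F_t)^\tau\to u+\pi,\qquad(\pi\circ F_t)^\tau\to\pi.$$

Apply (22) to $f\circ F_t$ for each monomial $f$ of $\mathcal Q$. The left side becomes $\Lambda_k(f)$. We obtain a linear system for these values, whose matrix is $I+O(1/\tau)$. Hence, for each such monomial,

$$\Lambda_k(f)\to\operatorname{coef}_k f(u+\pi,\pi). \tag{23}$$

Since $\omega^2+4q=1$, we may replace $f_5$ by $\tilde f_5=5f_5-f_4=q/r^3$. Up to nonzero constant factors,

$$\tau^{-j}f_j\to\frac{\pi^j}{(1-u)^{2j-1}}\quad(j=1,\dots,4),\qquad \tau^{-2}\tilde f_5\to\frac{\pi^2}{(1-u)^5},\qquad \tau^2f_6^\tau\to\frac{\pi(u+\pi)}{(1-u-\pi)^2}.$$

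Use (23) for the first five columns and (22) for the sixth. After scaling the columns, the matrix tends to the matrix of values of $\operatorname{coef}_k$ on

$$\frac{\pi^j}{(1-u-\pi)^l}\quad\text{for }(j,l)=(1,1),(2,3),(3,5),(4,7),(2,5),\qquad\text{and on}\qquad\frac{\pi(u+\pi)}{(1-u-\pi)^2}.$$

By the multinomial theorem,

$$\operatorname{coef}_k\frac{\pi^j}{(1-u-\pi)^l}=\frac{(N-k-j+l-1)!}{(l-1)!\,(k-j)!\,(N-2k)!},$$

where the right side is read as zero if $k<j$. Divide row $k$ by its first entry, which is positive. Up to constant factors, the six columns become the values at $k=1,\dots,7$ of

$$\begin{aligned}p_1&=1,\\ p_2&=(k-1)(N-k),\\ p_3&=(k-1)(k-2)(N-k)(N-k+1),\\ p_4&=(k-1)(k-2)(k-3)(N-k)(N-k+1)(N-k+2),\\ p_5&=(k-1)(N-k)(N-k+1)(N-k+2),\\ p_6&=N-k-1.\end{aligned}$$

Now $p_3+p_5=N(k-1)(N-k)(N-k+1)$. So the polynomials $p_1,\ p_6,\ p_2,\ p_3+p_5,\ p_3,\ p_4$ have degrees $0,1,2,3,4,6$ and are linearly independent. A nonzero polynomial of degree at most 6 cannot vanish at seven points. The limiting matrix therefore has rank 6, and so does the original matrix for large $\tau$. ■
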